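# Counting the Ties of Average Precision: Sharp Discriminancy of Ranking-Based Measures for Multi-Label Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-K Pairwise Ranking (TKPR) is advocated partly because it is more discriminating than precision@K and recall@K, and partly because it tracks average precision (AP@K). This leaves open how TKPR and AP@K compare in discriminancy. We show that AP@K is more discriminating for every $K\ge3$. In fact, TKPR has the most ties of all strictly monotone measures. Our main results show that AP@K nevertheless distinguishes only subexponentially many of the $2^K$ relevance lists. It takes $\exp\big((2+\ln2+o(1))K\ln\ln K/\ln K\big)$ distinct values, and its degree of discriminancy over TKPR is $2^{(1+o(1))K(\ln\ln\ln K)^2/\ln K}$. The second result extends to any fixed proportion of relevant labels. The proofs show that the exact value of AP@K is governed by the ranking positions that have a very large prime factor.

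## 1 Introduction

A measure for multi-label ranking is uninformative about two predictions when it gives them the same value. Ling, Huang and Zhang [1] turned this observation into a criterion, the *degree of discriminancy*. It compares the number of pairs that only the first of two measures separates with the number that only the second separates.

Wang et al. [2] use this criterion to support TKPR. Their Theorem 1 compares its discriminancy with that of P@K and R@K by counting integer partitions, and their Theorem 2 compares its magnitude with that of AP@K. The discriminancy of AP@K is not examined. Yet AP@K does have ties that TKPR resolves. Relevant labels at positions $\{3,6\}$ and at positions $\{2,12\}$ score equally, because
$$\tfrac13+\tfrac26=\tfrac12+\tfrac2{12}.\tag{1}$$
This suggests the following question.

> **How many rankings can AP@K tell apart, and how much more discriminating is it than TKPR?**

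Two features make the count difficult. The common denominator of AP@K is about $e^K>2^K$, so clearing denominators gives no bound. Moreover, AP@K is not additive: changing one label changes every later numerator.

The paper makes three contributions, summarized in Tab. 1.

- **Comparison for every K.** TKPR is the unique least discriminating strictly monotone measure, up to increasing transformations. This follows quickly from a theorem of Stanley.
- **Number of values.** We determine the logarithm of the number of values of AP@K, including its leading constant.
- **Degree of discriminancy.** We do the same for the tie probability of AP@K and for its degree of discriminancy over TKPR.

**Table 1.** Measures on uniformly random lists in $\{0,1\}^K$. The first two rows are classical (see [12] for the second).

| Measure | Distinct values | Tie probability |
|---|---|---|
| P@K, R@K | $K+1$ | $\Theta(K^{-1/2})$ |
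| TKPR | $K(K+1)/2+1$ | $\Theta(K^{-3/2})$ |
| AP@K (this paper) | $e^{(2+\ln2+o(1))K\ln\ln K/\ln K}$ | $2^{-(1+o(1))K(\ln\ln\ln K)^2/\ln K}$ |

## 2 Related Work

### 2.1 Ties of Ranking-Based Measures

Discriminancy has been studied for AUC against accuracy [1], for the area under the top-$k$ curve against top-$k$ error [3], and for TKPR against P@K [2]. All these measures are integer-valued after a simple rescaling and have polynomially many values.

In information retrieval, Ferrante, Ferro and Pontarollo [4] and Moffat and Mackenzie [5] study the partial order that monotone measures must respect. Ferrante, Ferro and Fuhr [6] replace the value of a measure by its rank among all attainable values. For AP, Thm. 2 gives the length of that scale. Diaz, Ekstrand and Mitra [7] compare tie rates of recall-oriented measures and report that AP rarely ties. We know of no earlier asymptotic result for the last row of Tab. 1.

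### 2.2 Sums of Unit Fractions

Bleicher and Erdős [8] studied the number of distinct subset sums of $1,\frac12,\dots,\frac1K$. Their bounds show that its logarithm is $\frac{K}{\ln K}(\ln\ln\ln K)^{1+o(1)}$, and Bettin, Grenié, Molteni and Sanna [9] improved the lower bound. We borrow from this work the idea of grouping denominators by a large prime factor.

Its results do not transfer, because the numerators of AP@K are dependent and can be as large as $K$. The answer also has a different order. Our additional ingredients are a coarse description of the numerators and local moves that adjust one of them at a time.

## 3 Preliminaries

### 3.1 Notations and Settings

As in the counting argument of [2], we identify a prediction with its *relevance list* $z\in\{0,1\}^K$. Here $z_k=1$ means that the label ranked $k$-th is relevant. Let $S_k=z_1+\dots+z_k$. Up to positive factors that do not depend on the prediction, TKPR, AP@K and NDCG@K are
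$$T=\sum_{k\le K}(K+1-k)z_k,\qquad A=\sum_{k\le K}\frac{z_kS_k}{k},\qquad D=\sum_{k\le K}\frac{z_k}{\ln(k+1)}.$$
This covers all three weightings of TKPR in [2]. We write
$$L_1=\ln K,\quad L_2=\ln L_1,\quad L_3=\ln L_2,\quad Q=K/L_1,\quad G=QL_3^2.$$
The letters $p,p',r$ denote primes, and $\pi(x)$ counts the primes up to $x$.

### 3.2 Statistical Discriminancy

**Definition 1.** Let $z,z'$ be independent lists with a common distribution. The *tie probability* of a measure $\mu$ is $\tau(\mu)=\mathbb P[\mu(z)=\mu(z')]$. The *degree of discriminancy* of $\mu$ over $\nu$ is
$$\mathrm{Dis}(\mu,\nu)=\frac{\mathbb P[\mu(z)\ne\mu(z'),\ \nu(z)=\nu(z')]}{\mathbb P[\mu(z)=\mu(z'),\ \nu(z)\ne\nu(z')]},$$
where a positive number divided by zero is $\infty$.

For uniform lists this is the ratio used in [1, 2]. The numerator minus the denominator equals $\tau(\nu)-\tau(\mu)$. Hence $\mathrm{Dis}(\mu,\nu)>1$ exactly when $\tau(\mu)<\tau(\nu)$.

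**Definition 2.** Write $z\prec z'$ if $z\ne z'$ and $S_k(z)\le S_k(z')$ for all $k$. A measure $\mu$ is *strictly monotone* if $z\prec z'$ implies $\mu(z)<\mu(z')$.

Such a measure rewards both adding a relevant label and moving one up.

## 4 Discriminancy of Listwise Measures

### 4.1 TKPR v.s. Monotone Measures

We first settle the direction of the comparison. The proof is in Appendix A.

**Theorem 1.** *Let lists be uniform on $\{0,1\}^K$, or on its subset with a prescribed number of ones. On this domain, every strictly monotone measure $\mu$ is either an increasing function of $T$ or satisfies $\mathrm{Dis}(\mu,T)>1$. In particular, on $\{0,1\}^K$ with $K\ge3$, both AP@K and NDCG@K are more discriminating than TKPR.*

### 4.2 The Number of Values of AP@K

**Theorem 2.** *The number $V(K)$ of distinct values of $A$ on $\{0,1\}^K$ satisfies*
$$\ln V(K)=(2+\ln2+o(1))\,\frac{K\ln\ln K}{\ln K}.$$

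*Proof Sketch.* Only the multiples of primes $p>K/\ln K$ matter. Suppose that $p$ has $m$ multiples up to $K$. Their contribution to $A$ has three nearly free ingredients:

- which of them are relevant, with $2^m$ choices;
- a fractional part with denominator $\mathrm{lcm}(1,\dots,m)$, with about $e^m$ choices;
- an integer offset, with about $\ln K$ choices.

Summed over $p$, these give the constants $\ln2$, $1$ and $1$. The details are in Appendix C.

**Remark 1.** Tie classes with fewer than $2^K/(KV(K))$ members contain at most a fraction $1/K$ of all lists. Thus almost every list has exactly the same AP@K as $2^{K-o(K)}$ others.

### 4.3 TKPR v.s. AP@K

The tie probability is far larger than $1/V(K)$, because the tie classes are very uneven.

**Theorem 3.** *Fix $\theta\in(0,1)$. Let the entries of a list be independent with mean $\theta$, or let the list be uniform among those with $\lfloor\theta K\rfloor$ ones. With $G=K(\ln\ln\ln K)^2/\ln K$,*
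$$\tau(A)=(1-\theta)^{(1+o(1))G},\qquad \mathrm{Dis}(A,T)=(1-\theta)^{-(1+o(1))G}.$$

The first model with $\theta=1/2$ is the setting of [2]. The second describes a random ranking of all the labels.

*Proof Sketch.* About $G/2$ positions have the form $irp$, where $p$ is a very large prime and $r$ is a prime nearly as large as $K/p$. If all these positions are irrelevant, a tie can be arranged at negligible further cost. This has probability about $(1-\theta)^{G/2}$ for each of the two lists. Conversely, if even a small fraction of them are relevant, a tie imposes so many congruences that it is much less likely. The details are in Appendix D.

### 4.4 AP@K v.s. NDCG@K

Ties of NDCG@K lead to transcendence theory. Appendix E proves the following.

**Proposition 1.** *For uniform lists in $\{0,1\}^K$, we have $\tau(D)\le2^{-\sqrt{\pi(K+1)}}$. If the logarithms of the primes are algebraically independent, as Schanuel's conjecture implies, then $\tau(D)=2^{-K+O(\sqrt K)}$ and $\mathrm{Dis}(D,A)>1$ for all large $K$.*

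## 5 Conclusion, Limitation, and Future Work

TKPR is the least discriminating strictly monotone measure. AP@K improves on it by a superpolynomial but subexponential factor, whose exponent we have determined asymptotically.

Thms. 2 and 3 concern exact ties as $K\to\infty$. Their error terms decay slowly, so they are not numerical estimates for $K=3$ or $5$, where Thm. 1 applies. The comparison of NDCG@K with AP@K is our only conditional statement. Making it unconditional remains open, as does the case where the proportion of relevant labels tends to zero.

## Appendix A TKPR v.s. Monotone Measures (Proof of Thm. 1)

Let $k_1<k_2<\cdots$ be the relevant positions of $z$. Then $z\preceq z'$ exactly when $z'$ has at least as many relevant positions and $k_i'\le k_i$ for each $i$. The numbers $K+1-k_i$ form a partition of $T(z)$ into distinct parts.

Our two domains are therefore the posets $M(K)$, of partitions into distinct parts at most $K$, and $L(N,K-N)$, of partitions inside a rectangle. In both, $T$ is the rank function up to a constant. Stanley [10] (see also [11]) proved that these graded posets are *strongly Sperner*: a union of $j$ antichains is no larger than the union of the $j$ largest ranks.

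Let $n_1\ge n_2\ge\cdots$ and $w_1\ge w_2\ge\cdots$ be the sizes of the level sets of $\mu$ and $T$, padded with zeros. The level sets of $\mu$ are antichains, so $(w_i)$ majorizes $(n_i)$. By strict convexity, $\sum n_i^2<\sum w_i^2$ unless the sequences coincide. This inequality says that $\tau(\mu)<\tau(T)$.

If the sequences coincide, $\mu$ has exactly as many values as there are ranks. Every list lies on a maximal chain, and along that chain $\mu$ must take all its values in increasing order. Hence $\mu$ is an increasing function of $T$.

Finally, $A=\sum_i i/k_i$ and $D=\sum_i1/\ln(k_i+1)$ are strictly monotone. The position sets $\{K-2\}$ and $\{K-1,K\}$ both have $T=3$. For $K\ge3$,
$$\frac1{K-2}\le\frac3K<\frac1{K-1}+\frac2K,\qquad \frac1{\ln(K-1)}\le\frac2{\ln(K+1)}<\frac1{\ln K}+\frac1{\ln(K+1)}.$$
So neither $A$ nor $D$ is a function of $T$. ∎

## Appendix B Arithmetic of the Ranking Positions

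In Appendices B–D, $K$ is sufficiently large. We use the following standard facts [13, 14].

- **(F1) Prime number theorem.** $\pi(x)=\mathrm{li}(x)+O(x/\ln^5x)$. With $\Lambda_m=\mathrm{lcm}(1,\dots,m)$, we have $\ln\Lambda_m\sim\sum_{r\le m}\ln r\sim m$.
- **(F2) Mertens.** $\sum_{r\le x}1/r=\ln\ln x+\text{const}+O(1/\ln x)$.
- **(F3) Brun–Titchmarsh.** For $x\ge0$ and $y\ge2$, the interval $(x,x+y]$ contains $O(y/\ln y)$ primes.
- **(F4) Upper bound sieve.** Let $a_1,a_2\ge1$ and $b_1,b_2$ be integers with $\Delta=a_1a_2|a_1b_2-a_2b_1|\ne0$. For $x\ge2$, the number of $0\le n\le x$ with both $a_in+b_i$ prime is $O\big((\ln\ln(16\Delta))^2x/\ln^2x\big)$, with an absolute constant.

We also use the elementary bound
$$\mathrm{lcm}\{n\le x:\ n\text{ has no prime factor above }y\}\le x^{\pi(y)}.\tag{2}$$

Set $U=\lfloor L_1\rfloor$ and $M=\lfloor L_1/L_2^4\rfloor$. For $W\in\{M,U\}$, define
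$$\mathcal P_W=\{p:K/W<p\le K\},\quad m_p=\lfloor K/p\rfloor,\quad B_W=\{jp:p\in\mathcal P_W,\ 1\le j\le m_p\}.$$
For $p\in\mathcal P_W$ we have $m_p<W$ and $p>\sqrt K$. Each element of $B_W$ therefore has a unique representation $jp$, and
$$A=R+\sum_{p\in\mathcal P_U}\frac{F_p}{p},\qquad F_p=\sum_{j\le m_p}\frac{z_{jp}S_{jp}}{j},\qquad R=\sum_{k\notin B_U}\frac{z_kS_k}{k}.\tag{3}$$
For $p\in\mathcal P_M$, note that $\Lambda_{m_p}\le e^{O(M)}=K^{o(1)}$, while $p=K^{1-o(1)}$.

The *$h$-profile* of a list is $(S_h,S_{2h},\dots)$. There are at most $(h+1)^{K/h}$ profiles, and each confines every $S_k$ to an interval of length $h$.

**Lemma 1.** *(a) $R$ takes at most $e^{O(Q)}$ values. (b) If $A(z)=A(z')$ and $p\in\mathcal P_U$, then $\Lambda_{m_p}(F_p(z)-F_p(z'))$ is an integer divisible by $p$.*

*Proof.* We have $0\le R\le K$. By (2), its values have a common denominator at most $K^{\pi(K/U)}=e^{O(Q)}$, which proves (a). For (b), $\Lambda_{m_p}F_p$ is an integer, and $A-F_p/p$ has denominator coprime to $p$. ∎

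**Lemma 2.** *For $W\in\{M,U\}$, uniformly over nonnegative functions $f$,*
$$\sum_{p\in\mathcal P_W}f(m_p)=(1+o(1))\,Q\sum_{1\le m<W}\frac{f(m)}{m(m+1)}.$$
*In particular, $|\mathcal P_W|\sim Q$. For fixed $f$ with $f(m)\sim\kappa m$ and $\kappa>0$, the sum is asymptotic to $\kappa QL_2$.*

*Proof.* We have $m_p=m$ exactly when $K/(m+1)<p\le K/m$. By (F1), there are $(1+o(1))Q/(m(m+1))$ such primes, uniformly for $m\le L_1$. Finally, $\ln W\sim L_2$. ∎

Call $k\in B_M$ *isolated* if $k\le K-4M$ and no other element of $B_M$ lies within distance $8M$ of $k$.

**Lemma 3.** *All but $o(Q/L_2)$ elements of $B_M$ are isolated.*

*Proof.* We count solutions of $jp-j'p'=d$ with $j,j'<M$, $0<|d|\le8M$ and $jp\le K$. Fix $j,j',d$. Then $g=\gcd(j,j')$ must divide $d$, and the solutions have the form
$$p=(j'/g)n+b,\qquad p'=(j/g)n+b',\qquad 0\le n\le Kg/(jj'),$$
for fixed integers $b,b'$ with $0\le b<j'/g$. Here $0<\Delta=jj'|d|/g^3\le8M^3$. So (F4) gives $O(L_3^2Kg/(jj'L_1^2))$ solutions.

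There are at most $16M/g$ choices of $d$. Summing over $j$ and $j'$ gives
$$O(ML_2^2L_3^2K/L_1^2)=O(QL_3^2/L_2^2)=o(Q/L_2).$$
At most $4M$ further elements exceed $K-4M$. ∎

## Appendix C The Number of Values of AP@K (Proof of Thm. 2)

### C.1 Upper Bound

Take $h=\lceil L_1L_2\rceil$, so there are $e^{O(Q)}$ profiles. Fix the profile and the entries on $B_U$. Then each $F_p$ is a multiple of $1/\Lambda_{m_p}$ in a fixed interval of length $h(1+L_2)$. It therefore has at most $2h(1+L_2)\Lambda_{m_p}$ values. By (3) and Lems. 1 and 2,
$$\ln V(K)\le O(Q)+\sum_{p\in\mathcal P_U}\big[m_p\ln2+\ln\Lambda_{m_p}+(1+o(1))L_2\big]=(2+\ln2+o(1))QL_2.$$

### C.2 Lower Bound

**A base list.** Put
$$\gamma(x)=K^{1/3}\big(4^{xM/K}-1\big),\qquad b(k)=\lfloor k/2+\gamma(k)\rfloor.$$
On $[0,K]$ we have $0\le\gamma\le K^{1/3+o(1)}$ and $0\le\gamma'\le K^{-2/3+o(1)}$. Thus $b(0)=0$, and $b$ has increments in $\{0,1\}$. Over $4M$ steps it increases by $2M$ or $2M+1$. The base list is the list with $S_k=b(k)$.

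**Local moves.** Let $k$ be isolated, and choose $\epsilon_k\in\{0,1\}$ and $u_k\in\{0,\dots,M-1\}$. We can rewrite the window $(k-4M,k+4M]$, preserving its number of ones, so that
$$z_k=\epsilon_k,\qquad S_k=b(k)+u_k.$$
Indeed, the $4M-1$ positions before $k$ need between $2M-1$ and $3M$ ones. The $4M$ positions after $k$ need between $M+1$ and $2M+1$ ones.

The windows are disjoint, and each contains only one element of $B_M$. So these moves can be made independently. At non-isolated $k\in B_M$, both $z_k$ and $S_k$ are unchanged, and we put $u_k=0$.

At an isolated position $k=jp$, we allow the following choices.

| Type of $j$ | $\epsilon_k$ | $u_k$ | Number of choices |
|---|---|---|---|
| $j=1$ | $1$ | $0,\dots,M-1$ | $M$ |
| prime | $1$ | $0,\dots,j-1$ | $j$ |
| composite | $0$ or $1$ | $0$ | $2$ |

Fix one list for each combination of choices. Each non-isolated position loses a factor of at most $M$ in the count. By Lems. 2 and 3, the logarithm of the number of these lists is
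$$\sum_{p\in\mathcal P_M}\Big[\ln M+\sum_{r\le m_p}\ln r+(m_p-\pi(m_p)-1)\ln2\Big]-o(Q)=(2+\ln2+o(1))QL_2.$$

**Distinctness.** Suppose that two of these lists, $z$ and $z'$, have the same value of $A$. Fix $p\in\mathcal P_M$, and let $g_j=\gamma(jp)/j$. Since $|S_k-k/2-\gamma(k)|\le M$ on $B_M$,
$$E_p:=2F_p-p\sum_{j\le m_p}z_{jp}=2\sum_{j\le m_p}z_{jp}g_j+O(M^2).\tag{4}$$
By Lem. 1(b), $\Lambda_{m_p}(E_p(z)-E_p(z'))$ is an integer multiple of $p$. By (4), its absolute value is at most $K^{1/3+o(1)}<p$. Hence $E_p(z)=E_p(z')$.

With $x=4^{pM/K}\ge4$, we have $g_j=K^{1/3}(x^j-1)/j$. It follows that $g_{j+1}\ge2g_j$ and $g_1\ge3K^{1/3}$. Sums over different subsets of the $g_j$ therefore differ by at least $3K^{1/3}$, which exceeds the error in (4). Thus $z_{jp}=z'_{jp}$ for all $j$.

The equality of $E_p$ now reads
$$(u_p-u'_p)+\sum_{r\le m_p}\frac{u_{rp}-u'_{rp}}{r}=0.$$
Each prime $r$ must divide $u_{rp}-u'_{rp}$, which forces $u_{rp}=u'_{rp}$. Then $u_p=u'_p$ as well. So the two lists come from the same choices. ∎

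## Appendix D TKPR v.s. AP@K (Proof of Thm. 3)

Until Sec. D.3, the entries are independent with mean $\theta$. Implied constants may depend on $\theta$.

Fix $c\in(0,1]$. For $p\in\mathcal P_W$ with $m=m_p\ge L_2^2$, and a prime $r\in(m/(\ln m)^c,\,m]$, define the *$c$-cell*
$$C_{p,r}=\{irp:1\le i\le m/r\}.$$

**Lemma 4.** *For either $W\in\{M,U\}$, the $c$-cells are disjoint, satisfy $|C_{p,r}|\le(\ln m_p)^c\le L_2$, and have total size $(c/2+o(1))G$.*

*Proof.* Disjointness follows from $p>\sqrt K$ and $r>\sqrt{m_p}$. The bound on $|C_{p,r}|$ is immediate. By (F1) and (F2),
$$\sum_{m/(\ln m)^c<r\le m}\lfloor m/r\rfloor=(c+o(1))\frac{m\ln\ln m}{\ln m}.$$
By Lem. 2, the total size is
$$(c+o(1))\,Q\sum_{L_2^2\le m<W}\frac{\ln\ln m}{m\ln m}.$$
The last sum equals $\frac12(\ln\ln W)^2-\frac12(\ln(2L_3))^2+O(1)$, which is asymptotic to $L_3^2/2$. ∎

### D.1 Constructing Ties

**Claim 1.** $\ \mathbb P[A(z)=A(z'),\ T(z)\ne T(z')]\ge(1-\theta)^{(1+o(1))G}$.

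*Proof.* Let $Z\subset B_U$ consist of the $1$-cells for $W=U$, together with all positions $jp$ for which $m_p<L_2^2$. By Lem. 2, there are $O(QL_3)$ positions of the second kind. Hence $|Z|=(1/2+o(1))G$.

Let $h=\lceil\exp(L_2^2)\rceil$. Split $\{13,\dots,K\}$ into consecutive blocks with lengths in $[h,2h]$. Let $\mathcal E$ be the event that:

1. among the first twelve positions, exactly $3$ and $6$ are relevant;
2. $z$ vanishes on $Z$;
3. $S_k=\lfloor\theta k\rfloor$ at the right end of every block.

**Probability of $\mathcal E$.** By (F3), the number $t$ of elements of $Z$ in a block of length $l$ satisfies
$$t\le\sum_{j<U}O\Big(\frac{l/j}{\ln(l/j)}\Big)=O(l/L_2).$$
The block must contain a prescribed number $n=\theta l+O(1)$ of ones, all avoiding these $t$ positions. By Stirling's formula, this has probability
$$\mathbb P[\mathrm{Bin}(l,\theta)=n]\prod_{i=0}^{t-1}\frac{l-n-i}{l-i}\ge\frac1l\big(1-\theta-O(1/L_2)\big)^t.$$
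The blocks and the prefix are independent. Condition 1 has constant probability, and $(2h)^{K/h}=e^{o(G)}$. Therefore
$$\mathbb P[\mathcal E]\ge(1-\theta)^{(1/2+o(1))G}.$$

**Values on $\mathcal E$.** On $\mathcal E$, we have $|S_k-\theta k|\le3h$ for every $k$. If $m_p<L_2^2$, then $F_p=0$.

Otherwise put $m=m_p$. Then $z_{jp}=1$ only if $j$ has no prime factor above $m/\ln m$. By (2), the values of $F_p$ have a common denominator at most $e^{O(m/\ln m)}$. Moreover, $F_p$ lies within $3hm$ of one of the numbers $0,\theta p,\dots,m\theta p$. So $F_p$ takes at most $\exp(O(L_2^2+m/\ln m))$ values.

By (3) and Lems. 1 and 2, the logarithm of the number of values of $A$ on $\mathcal E$ is at most
$$O(Q)+O(Q)\sum_{L_2^2\le m<U}\Big(\frac{L_2^2}{m^2}+\frac1{m\ln m}\Big)=O(QL_3)=o(G).$$

**Pairs that TKPR separates.** Since $T$ takes at most $K^2$ values, both $A$ and $T$ are constant on some $\mathcal E_1\subset\mathcal E$ of probability at least $(1-\theta)^{(1/2+o(1))G}$.

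In each list of $\mathcal E_1$, replace the relevant positions $\{3,6\}$ by $\{2,12\}$. This gives a set $\mathcal E_2$ of the same probability. By (1), the replacement preserves $A$, and it lowers $T$ by $5$. The pairs in $\mathcal E_1\times\mathcal E_2$ prove the claim. ∎

### D.2 Bounding All Ties

**Claim 2.** For every fixed $c\in(0,1)$, $\ \tau(A)\le(1-\theta)^{(c-o(1))G}$.

*Proof.* Keep those $c$-cells for $W=M$ whose positions are all isolated. By Lems. 3 and 4, their union $Z'$ has size $n=(c/2+o(1))G$.

Put $\omega=\frac12L_3^{1-c}$, which tends to infinity, and $\delta=\omega^{-1/2}$. Every cell satisfies
$$\ln r\ge\tfrac12\ln m_p\ge\omega|C_{p,r}|.\tag{5}$$
Call a list *poor* if it has at most $\delta n$ ones on $Z'$, and *rich* otherwise. Since $\delta\to0$,
$$\mathbb P[\text{poor}]\le\binom{n}{\lfloor\delta n\rfloor}(1-\theta)^{(1-\delta)n}=(1-\theta)^{(c/2-o(1))G}.\tag{6}$$
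Now condition on any assignment of the entries on $B_M$ that makes the list rich. We bound the conditional probability of $A=a$, for an arbitrary $a$.

**Recovering $F_p$.** Let $h=\lceil\sqrt K\rceil$. Suppose that two lists share the entries on $B_M$, the $h$-profile and the value of $A$. For $p\in\mathcal P_M$,
$$\Lambda_{m_p}|F_p(z)-F_p(z')|\le\Lambda_{m_p}hM=K^{1/2+o(1)}<p.$$
Lem. 1(b) gives $F_p(z)=F_p(z')$. Hence $\{A=a\}$ is covered by at most $(h+1)^{K/h}=e^{o(G)}$ events of the form
$$\{F_p=f_p\text{ for all }p\in\mathcal P_M\},\tag{7}$$
where $(f_p)$ is an attainable vector of values.

**One congruence per active cell.** Call a retained cell *active* if it contains a one, and call its last relevant position its *pivot*. Since $r^2>m_p$, we can multiply $F_p=f_p$ by $r$ and reduce modulo $r$. This gives
$$\sum_{i\le m_p/r}i^{-1}z_{irp}S_{irp}\equiv rf_p\pmod r.\tag{8}$$
If the pivot is $k$, then (8) prescribes $S_k$ modulo $r$ in terms of the counts at earlier positions of the cell.

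Reveal the remaining entries from left to right. Because $k$ is isolated and $r<M$, all earlier elements of $B_M$ are at most $k-r$. Thus $z_1,\dots,z_{k-r}$ determine the required residue of $S_k$. They also determine whether the congruences at all earlier pivots hold.

Given these entries, $S_k$ is a constant plus a $\mathrm{Bin}(r-1,\theta)$ variable. Its $r$ possible values are distinct modulo $r$, and each has probability $O(r^{-1/2})$. Since $r\ge L_2\to\infty$, congruence (8) has conditional probability at most $r^{-1/3}$.

The active cells have total size greater than $\delta n$. By (5), each event (7) therefore has probability at most
$$\prod_{C_{p,r}\text{ active}}r^{-1/3}\le e^{-\omega\delta n/3}=e^{-\sqrt\omega\,n/3}.$$
Averaging over the rich assignments gives
$$\max_a\mathbb P[A=a,\ \text{rich}]\le e^{o(G)-\sqrt\omega\,n/3}.$$
As $\omega\to\infty$, this is negligible compared with $(1-\theta)^G$. The claim now follows from (6) and
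$$\tau(A)\le\mathbb P[\text{poor}]^2+2\max_a\mathbb P[A=a,\ \text{rich}].\qquad∎$$

### D.3 Completing the Proof

Let $c\uparrow1$. Claims 1 and 2 show that both $\tau(A)$ and the denominator of $\mathrm{Dis}(A,T)$ equal $(1-\theta)^{(1+o(1))G}$.

Since $T$ has at most $K^2$ values, Cauchy–Schwarz gives $\tau(T)\ge K^{-2}$. The numerator of $\mathrm{Dis}(A,T)$ thus lies between $K^{-2}-\tau(A)$ and $1$, so it is $e^{o(G)}$. This proves the theorem for independent entries.

The second model is the first conditioned on $S_K=\lfloor\theta K\rfloor$, an event of probability $\Theta(K^{-1/2})$. Conditioning increases the bound in Claim 2 by a factor $O(K)$. It preserves Claim 1, because $\mathcal E_1$ and $\mathcal E_2$ lie inside this event. The rest of the argument is unchanged. ∎

## Appendix E AP@K v.s. NDCG@K (Proof of Prop. 1)

Suppose that $d$ of the weights $1/\ln(k+1)$ are linearly independent over $\mathbb Q$. Conditioning on the other entries shows that every value of $D$ has probability at most $2^{-d}$. Hence $\tau(D)\le2^{-d}$.

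Let $\mathbb L$ be the $\mathbb Q$-vector space of logarithms of nonzero algebraic numbers. Waldschmidt [15] proved that a subspace $H\subset\mathbb C^d$ with $H\cap\mathbb Q^d=\{0\}$ satisfies $\dim_{\mathbb Q}(H\cap\mathbb L^d)\le d(d-1)$.

Let $\beta=(\beta_1,\dots,\beta_d)$ be a basis of the rational span of $\{1/\ln p:p\le K+1\}$. The hyperplane $H=\{v:v\cdot\beta=0\}$ contains no nonzero rational vector. Write $1/\ln p=a_p\cdot\beta$ with $a_p\in\mathbb Q^d\setminus\{0\}$.

By unique factorization, the vectors $v_p=(\ln p)a_p$ are linearly independent over $\mathbb Q$. They satisfy $v_p\cdot\beta=1$, so the differences $v_p-v_2$ lie in $H\cap\mathbb L^d$. Hence $\pi(K+1)-1\le d(d-1)$, which gives $d\ge\sqrt{\pi(K+1)}$.

Now assume that the numbers $\ln p$ are algebraically independent. Consider the integers $2\le n\le K+1$ that are not perfect powers. Their logarithms are pairwise non-proportional linear forms in the $\ln p$. The reciprocals are linearly independent, since as rational functions they have distinct polar hyperplanes. There are $K-O(\sqrt K)$ such integers, and always $\tau(D)\ge2^{-K}$. Thus $\tau(D)=2^{-K+O(\sqrt K)}$, which is smaller than $\tau(A)$ for large $K$ by Thm. 3. ∎
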